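# What on-line update rules forget in Bayesian networks with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Bayesian network has hidden variables, the data may determine only some of its parameters, and the rest must come from the initial model. We ask how long this part of the initial model survives on-line learning in the framework of Bauer, Koller and Singer [1]. For every network in which no family contains two hidden variables, we find all the quantities that the update directions conserve: they are functions of certain odds ratios that can be read off the graph. A dichotomy follows. If these ratios account for all the undetermined parameters, a version of EG($\eta$) preserves them exactly. Otherwise, for almost all parameters, every analytic rule that agrees with EM($\eta$) to first order in the learning rate $\eta$ forgets within order $\eta^{-3}$ data cases. A rule with two inferences per case attains this bound, whereas EM($\eta$) and EG($\eta$) forget after order $\eta^{-2}$ cases on a large class of networks.

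## 1 Introduction

A Bayesian network is often built by an expert and then adapted to the cases that it meets in use. Some of its variables are never recorded, and many settings of the parameters may then explain the data equally well. They form a *ridge* of the likelihood. Points of a ridge answer queries about the hidden variables differently, and only the expert has told us which point to prefer.

Bauer, Koller and Singer [1] designed their on-line rules, EM($\eta$) and EG($\eta$), to fit each new case while staying close to the current model. It is therefore natural to ask whether these rules keep what the data cannot supply. Suppose that the expert is exactly right and that the world never changes. Every update is then orthogonal to the ridge, to first order. Does the network stay where the expert put it? If not, could a better rule keep it there?

The convergence theory of on-line EM [13, 4] does not settle this, since it concerns the approach to the set of stationary points and the rate at isolated maxima. The closest work is on stochastic gradient descent. A drift along a manifold of minima was found in [3], and limit theorems on time scales up to $\eta^{-2}$ were proved in [7, 11] using the theory of Katzenberger [6]. It was observed in [12] that following the gradient of each sample more accurately removes the implicit regularization of a finite step. A diffusion of order $\eta^3$ was derived in [10] for a linear autoencoder, by an approximate calculation. Lie brackets were used in [8] to count the conservation laws of neural networks. We borrow all of these ideas. What we add is a complete list of conservation laws for a large class of Bayesian networks, and a sharp limit on memory that holds for all update rules at once.

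In Section 2 we define the rules. In Section 3 we determine the conserved quantities, for any number of values per variable and any structure in which no family has two hidden members. In Section 4 we compute the motion along the ridge. It has a drift of order $\eta^2$ per case, which depends on the rule and can be cancelled. Beneath the drift lies a diffusion with variance of order $\eta^3$ per case, whose covariance does not depend on the rule. In Section 5 we combine these results to decide which networks forget. In Section 6 we turn to decreasing learning rates, whose merits were left open in [1]. We conclude in Section 7.

## 2 The framework

### 2.1 The basic equations

Fix a network structure over discrete variables, each with at least two values. The *family* of a variable consists of the variable and its parents. As in [1], $\theta_{ijk}=P_\theta(x_i^k\mid \mathrm{pa}_i^j)$. We let $\Theta$ be the set of strictly positive parameter vectors.

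Data cases are independent. Each is obtained by sampling from $P_{\theta^\star}$ and obscuring a random set of variables, chosen independently of their values. A variable is *hidden* if it is always obscured. We write $p_\theta$ for the resulting distribution of a case $y$, and $\partial_u$ for the derivative in direction $u$.

The relative entropy and $\chi^2$ distances of [1] induce the same inner product on directions $u$ whose rows sum to zero:
$$\langle u,u'\rangle=\sum_{ijk}P_\theta(\mathrm{pa}_i^j)\,\frac{u_{ijk}u'_{ijk}}{\theta_{ijk}}.$$
Gradients and orthogonality refer to this inner product. The gradient $v_y$ of $\log P_\theta(y)$ is given by
$$P_\theta(y)\,\frac{v_{y,ijk}}{\theta_{ijk}}=P_\theta(y\mid x_i^k,\mathrm{pa}_i^j)-P_\theta(y\mid \mathrm{pa}_i^j).\tag{1}$$

### 2.2 Update rules

A *rule* is a collection of maps $R_y(\theta,\eta)$, real analytic near $\Theta\times\{0\}$, of the form
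$$R_y(\theta,\eta)=\theta+\eta\,v_y(\theta)+\eta^2w_y(\theta)+O(\eta^3).$$
A *run* is a sequence $\theta^{t+1}=R_{y_t}(\theta^t,\eta_t)$, where the learning rates are deterministic and nonincreasing. A run that leaves the domain of the rule is stopped and does not count as convergent.

On-line EM($\eta$) is the rule $\theta+\eta v_y$. This is Equation (11) of [1] with $\hat P=P_\theta$. (The formula displayed in Section 6 of [1] does not preserve row sums. Renormalizing its rows gives another rule in our sense.) On-line EG($\eta$) multiplies $\theta_{ijk}$ by $\exp(\eta v_{y,ijk}/\theta_{ijk})$ and renormalizes. All three rules are *plain*, meaning that a row of $w_y$ vanishes whenever that row of $v_y$ does.

We also use the *midpoint rule*, which performs inference twice on the same case:
$$R_y(\theta,\eta)=\theta+\eta\,v_y\big(\theta+\tfrac\eta2v_y(\theta)\big).$$
It has $w_y=\frac12\partial_{v_y}v_y$.

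### 2.3 Ridges

Call $\theta$ *regular* if the Jacobian of $\theta\mapsto p_\theta$ has its maximal rank there. Almost every $\theta$ is regular. Near a regular $\theta^\star$, the ridge $\Gamma=\{\theta:p_\theta=p_{\theta^\star}\}$ is a manifold, whose dimension $d$ is the corank of that Jacobian. Let $\Pi$ be the orthogonal projection onto its tangent space.

By the constant rank theorem, $p_\theta$ depends locally only on coordinates $\xi(\theta)\in\mathbb R^{\dim\Theta-d}$, with $\Gamma=\{\xi=0\}$. Let $s_y(\xi)=\nabla_\xi\log p(y)$. We choose $\xi$ so that the Fisher information at $\xi=0$ is the identity. Then, for $y\sim p_{\theta^\star}$,
$$\mathbb E\,s_y(\xi)=-\xi+O(|\xi|^2),\qquad \mathbb E\,s_y(0)s_y(0)^T=I.\tag{2}$$

Let $U_a$ be the gradient of $\xi_a$, so that $v_y=\sum_as_{y,a}U_a$. The matrix $A_{ab}=\langle U_a,U_b\rangle$ is positive definite. On $\Gamma$, its eigenvalues $\lambda_a$ are the population versions of those that govern batch EM($\eta$) in [1]. At a point of $\Gamma$, rotate $\xi$ so that $A$ is diagonal there, and define
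$$\mu=\Pi\,\mathbb E\big[w_y-\tfrac12\partial_{v_y}v_y\big],\qquad 
\Sigma=\sum_{a<b}\frac{\big(\Pi[U_a,U_b]\big)^{\otimes2}}{2(\lambda_a+\lambda_b)}.\tag{3}$$
Here $[U,V]=\partial_UV-\partial_VU$ and $u^{\otimes2}=uu^T$. Since every regular point lies on its own ridge, (3) defines $\mu$ and $\Sigma$ at all regular points.

The midpoint rule has $\mu=0$. The matrix $\Sigma$ does not involve the rule. It vanishes exactly when $\Pi[v_y,v_{y'}]=0$ for all $y,y'$, and so it measures the effect along the ridge of exchanging two data cases.

## 3 Conserved quantities

A smooth function $\psi$ on an open subset of $\Theta$ is *conserved* if $\partial_{v_y}\psi=0$ for every case $y$. Call a network *separated* if no family contains two hidden variables and, with positive probability, all the other variables are observed together. In this section we find the conserved functions of every separated network.

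Let $H$ be hidden. Its Markov blanket $M$ contains no hidden variable. We say that $H$ is *enclosed* if $\{H\}\cup M$ is a family.

For an enclosed $H$, list $H$ and its children in topological order as $H=Z_0,Z_1,\dots,Z_J$. The family of $Z_J$ is then $\{H\}\cup M$. The *block* of $H$ is the longest final segment $Z_l,\dots,Z_J$ in which the parent set of each $Z_{i+1}$ is the family of $Z_i$. The product of the tables in the block is a single conditional table for the block given $\mathbf{Pa}(Z_l)$. We write it as $c(h,m)$, where $m$ is a value of $M$. Define
$$\omega_H=\log c\quad\text{modulo functions of }M\text{ and functions of }\mathbf{Pa}(Z_l).$$

If $l=0$, then $\omega_H$ is equivalent to the posterior table $P(H\mid M)$. If $l>0$, it is equivalent to the odds ratios between $H$ and the block, given the other parents of the block. Writing $|\cdot|$ for the number of joint values, its dimension is
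$$(|H|-1)\,|M|\quad\text{if } l=0,\qquad (|H|-1)\big(|M|-|\mathbf{Pa}(Z_l)\setminus\{H\}|\big)\quad\text{if } l>0.$$

Let $\omega$ collect the $\omega_H$ of all enclosed variables, and let $\nu$ be its dimension. Distinct blocks are disjoint. The logarithms of the block tables and of the remaining tables, modulo row constants, are global coordinates on $\Theta$ in which $\omega$ is linear and onto. In particular, its level sets are connected.

**Lemma 1:** In a separated network, $\omega$ is conserved.

**Proof:** Summed over a block, (1) telescopes. Along $P(y)v_y$, the entry $\log c(h,m)$ therefore changes at the rate
$$P(y\mid h,m)-P(y\mid \mathrm{pa}(Z_l)).\tag{4}$$
The first term is a function of $m$ alone, because $M$ is the Markov blanket of $H$. ∎

For the converse we need a way of moving within a level set of $\omega$. To *reweight* a variable $Z$ that is not hidden, multiply its table (or the table of its block) by a positive function of $Z$, and renormalize. This does not change $\omega$. By letting weights tend to zero, we can confine $Z$ to any chosen set of values.

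**Theorem 1:** In a separated network, every conserved function is locally a function of $\omega$.

**Proof:** We use induction on the number of variables, starting from the empty network. Let $Y$ be last in a topological order, with table $\theta_Y$. Let $\mathcal N$ be the network without $Y$, and let $\omega'$ be its invariant.

The field $P(y)v_y$ is the gradient of $P(y)$. Summing over the value of $Y$ when it is observed, we find the fields of $\mathcal N$ in the span of those of the whole network, and they do not move $\theta_Y$. By induction, a conserved function is locally of the form $\Psi(\omega',\theta_Y)$.

If $Y$ is hidden, then $\omega$ is equivalent to $(\omega',\theta_Y)$, and we are done. If the family of $Y$ has no hidden member, then $\omega=\omega'$ is conserved, and the $\theta_Y$-components of the fields span all directions. Hence $\Psi$ does not depend on $\theta_Y$.

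It remains to treat a $Y$ with one hidden parent $H$ and other parents $O$. The invariants of the other hidden variables are the same in both networks, and are conserved. From now on, let $M$ be the Markov blanket of $H$ in $\mathcal N$.

Let $\alpha(h,m)$ and $\beta(h,o,k)$ be the derivatives of $\Psi$ with respect to $\log c(h,m)$ and $\log\theta_Y(k\mid h,o)$. They annihilate the functions that we have factored out. We put $\alpha=0$ if $H$ is not enclosed in $\mathcal N$.

Let $y$ assign values to all variables of $\mathcal N$ that are not hidden, including $M=m$ and $O=o$. Consider the field $P(y,k)v_{(y,k)}$ of the case that also has $Y=k$. By (1) and (4), up to row constants, it moves $\log c(h,m)$ at the rate $P(y)\theta_Y(k\mid h,o)/P(m)$, and $\log\theta_Y(k\mid h,o)$ at the rate $P(y)P(h\mid m)/P(h,o)$. It moves no other entries of these tables. Conservation thus says that
$$\sum_h\alpha(h,m)\,\theta_Y(k\mid h,o)+\sum_h\beta(h,o,k)\,\frac{P(h,m)}{P(h,o)}=0.\tag{5}$$
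For fixed $\theta_Y$, the coefficients $\alpha$ and $\beta$ are locally constant on a level set of $\omega'$. By analyticity, (5) holds with the same coefficients on the whole level set. There are three cases.

*Case 1: $M=O$ and $H$ is enclosed in $\mathcal N$.* Then $Y$ extends the block, whose table becomes $c\,\theta_Y$. By (4), the field of $(y,k)$ adds to $\log(c\,\theta_Y)$ a positive multiple of the indicator of $(m,k)$. Its effect on the other tables does not change $\Psi$. Hence $\Psi$ is unchanged by adding any function of $(m,k)$ to $\log(c\,\theta_Y)$, as required.

*Case 2: $M\subseteq O$, but Case 1 does not hold.* In the whole network, $H$ is enclosed and its block is $\{Y\}$. We have $P(h,m)/P(h,o)=P(m)/P(o)$.

If $M=O$, then $\alpha=0$. If $M\ne O$, reweight towards an assignment that agrees with $m$ but not with $o$, which makes $P(m)/P(o)$ unbounded. Either way, the two sums in (5) vanish separately, and $\sum_h\beta(h,o,k)=0$.

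Thus $\Psi$, and with it $\alpha$, is unchanged when a function of $(o,k)$ is added to $\log\theta_Y$. The vanishing of the first sum now gives
$$\sum_h\frac{\alpha(h,m)\,\theta_Y(k\mid h,o)}{\sum_{k'}t_{k'}\,\theta_Y(k'\mid h,o)}=0$$
for all $t$ near $(1,\dots,1)$. Reciprocals of pairwise nonproportional linear forms are linearly independent. Hence $\alpha=0$ wherever the rows of $\theta_Y$ are distinct, and by continuity everywhere. So $\Psi$ is a function of $\omega$.

*Case 3: $M\not\subseteq O$.* In the whole network $H$ is not enclosed, so we must show that $\alpha=\beta=0$. Choose $V\in M\setminus O$, taking a child of $H$ if possible. Let $y'$ differ from $y$ only at $V$.

By reweighting, confine $V$ to its values in $y$ and $y'$, with weights $1$ and $t$. Confine every other variable that is neither hidden nor in $M\cap O$ to its value in $y$. In the limiting network,
$$\frac{P(h,m)}{P(h,o)}=\frac{P(h,y)}{P(h,y)+P(h,y')}=\frac1{1+\varphi(t)\,r_h}.$$
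Here $r_h$ is the ratio between $y'$ and $y$ of the product of the tables of $H$ and its children, taken at $t=1$. The factor $\varphi(t)$ does not depend on $h$, since no other table involves $H$ and these tables involve no other hidden variable. It lies between two positive multiples of $t$, because the normalizing constant of the table or block of $V$ is the same at $y$ and $y'$. So $\varphi$ takes all positive values.

The $r_h$ are rational functions of the original parameters. By our choice of $V$, some family containing both $H$ and $V$ belongs to a variable that was not confined to a single value. If all other tables are uniform, its table can make the $r_h$ distinct. They are therefore distinct on a dense set.

On that set, the functions $1$ and $1/(1+\varphi r_h)$ of $\varphi$ are linearly independent, so (5) forces $\beta=0$. By continuity, $\Psi$ does not depend on $\theta_Y$, and then neither does $\alpha$. Finally, $\sum_h\alpha(h,m)\theta_Y(k\mid h,o)=0$ for an open set of tables $\theta_Y$, which gives $\alpha=0$. ∎

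## 4 Motion along the ridge

We now allow any network, and fix a rule and a regular $\theta^\star$. The basic technique is that of perturbed test functions [9]. The coordinates $\xi$ fluctuate rapidly, with amplitude $\sqrt\eta$. We add polynomials in $\xi$ to the coordinates along the ridge, chosen so that these fluctuations cancel from the expected step.

Complete $\xi$ to a chart $(z,\xi)$ centered at $\theta^\star$. Replacing $z$ by $z-C(z)\xi$ for a suitable matrix $C(z)$, we may assume that the $z$-component of each $U_b$ vanishes on $\Gamma$. On $\Gamma$, the $z$-component of a vector then represents its projection by $\Pi$. Write the $z$-component of $U_b$ as
$$\sum_a\xi_aT_{ab}(z)+O(|\xi|^2).$$
Its $\xi$-component is the $b$th column of $A$. We write $A(z)$ for the value of $A$ on $\Gamma$.

The difference $w_y-\frac12\partial_{v_y}v_y$ transforms as a vector, since both terms acquire the same correction under a change of chart. We may therefore compute (3) in the new chart. At a point where $A$ is diagonal,
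$$\mu=\mathbb E\,w_y^{z}-\tfrac12\sum_a\lambda_aT_{aa},\qquad \Pi[U_a,U_b]=\lambda_aT_{ab}-\lambda_bT_{ba}.\tag{6}$$

Let $\Delta$ denote the change in one step at rate $\eta$, and put $\rho=|\xi|+\sqrt\eta$. By (2),
$$\begin{aligned}
\Delta\xi&=\eta A(z)s_y(0)+O(\eta\rho), & \mathbb E\Delta\xi&=-\eta A(z)\xi+O(\eta\rho^2),\\
\Delta z&=\eta\sum_{ab}\xi_aT_{ab}\,s_{y,b}(0)+O(\eta\rho^2), & \mathbb E\Delta z&=-\eta\sum_{ab}\xi_aT_{ab}\xi_b+\eta^2\,\mathbb E\,w_y^z+O(\eta\rho^3).
\end{aligned}\tag{7}$$

Fix a small $\delta>0$, and let $\tau$ be the first time that $|z_t|\ge\delta$ or $|\xi_t|\ge\delta$. We assume throughout that $\eta_0$ is small. Our first lemma keeps the run close to the ridge.

**Lemma 2:** For $q\ge2$ and $n\le\infty$, let $e_q=|\xi_0|^q+\sum_{t<n}\eta_t^{1+q/2}$. Then
$$\mathbb E\sum_{t<n\wedge\tau}\eta_t\rho_t^q\le C_qe_q,\qquad \Pr\Big(\sup_{t\le n\wedge\tau}|\xi_t|\ge\epsilon\Big)\le C_qe_q\,\epsilon^{-q}.$$

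**Proof:** By (7), Taylor's theorem and the positivity of $A$,
$$\mathbb E\Delta|\xi|^q\le-2c\,\eta|\xi|^q+C\eta^2(|\xi|+\eta)^{q-2}\le-c\,\eta|\xi|^q+C'\eta^{1+q/2}\tag{8}$$
before time $\tau$, for some $c>0$. The second step uses Young's inequality. Summing (8) gives the first claim. Moreover, $|\xi_{t\wedge\tau}|^q+C'\sum_{t\le r<n}\eta_r^{1+q/2}$ is a nonnegative supermartingale, and its maximal inequality gives the second. ∎

Give each $\xi_a$ *weight* 1 and give $\eta$ weight 2. We consider polynomials in $(\xi,\eta)$ that are homogeneous in weight, with coefficients smooth in $z$. Let
$$Lf=-(A\xi)\cdot\nabla_\xi f+\tfrac\eta2\operatorname{tr}\big(A^2\nabla_\xi^2f\big),\qquad A=A(z).$$
This Ornstein–Uhlenbeck generator preserves weight. Its invariant law is the centered Gaussian with covariance $\eta A/2$, and we write $\bar g$ for the mean of $g$ under that law.

**Lemma 3:** Let $2\le j\le4$.

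(a) If $g$ has weight $j$, then some $f$ of weight $j$ satisfies $Lf=g-\bar g$.

(b) If $f$ has weight $j$, then $\mathbb E\Delta f=\eta\big(Lf+\sum_{j<i\le4}g_i\big)+O(\eta\rho^5)$, where $g_i$ has weight $i$.

**Proof:** (a) The operator $L$ is triangular with respect to the degree in $\xi$. On each positive degree its eigenvalues have the form $-\sum_an_a\lambda_a<0$. Hence we can solve $Lf=g$, smoothly in $z$, up to a term free of $\xi$. Taking Gaussian means identifies that term.

(b) The function $\eta^{-1}\mathbb E\Delta f$ is smooth in $(z,\xi,\eta)$, so it has an expansion by weight with remainder $O(\rho^5)$. Now expand $\Delta f$ by Taylor's theorem and use (7). The terms of first and second order in $\Delta\xi$ have mean $\eta Lf+O(\eta\rho^{j+1})$. All other terms are $O(\eta\rho^{j+1})$, because $\Delta z=O(\eta\rho)$ and $\Delta\xi=O(\eta)$. So the expansion starts with $Lf$. ∎

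**Lemma 4:** There are a corrected coordinate $\zeta=z+O(\rho^2)$, a smooth function $B(z)$, and a matrix polynomial $F$ of weight 4, such that
$$\mathbb E\Delta\zeta=\eta^2\mu(z)+\eta^3B(z)+O(\eta\rho^5),\qquad \operatorname{Cov}(\Delta\zeta)=\eta^3\Sigma(z)+\mathbb E\Delta F+O(\eta\rho^5).$$
Moreover, $\Delta\zeta=O(\eta\rho)$.

**Proof:** Expand $\mathbb E\Delta z=\eta(g_2+g_3+g_4)+O(\eta\rho^5)$ by weight. By (6) and (7), $\bar g_2=\eta\mu$.

Using Lemma 3, choose $f_2,f_3,f_4$ in turn, so that adding $f_j$ replaces the current term of weight $j$ by its Gaussian mean. This mean is zero for $j=3$, and has the form $\eta^2B(z)$ for $j=4$. Then $\zeta=z+f_2+f_3+f_4$ has the stated expected step.

Explicitly, where $A$ is diagonal,
$$f_2=-\tfrac12\sum_{ab}S_{ab}\,\xi_a\xi_b,\qquad S_{ab}=\frac{T_{ab}+T_{ba}}{\lambda_a+\lambda_b}.$$
Hence $\Delta\zeta=\eta\sum_{ab}\xi_aN_{ab}\,s_{y,b}(0)+O(\eta\rho^2)$, where by (6)
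$$N_{ab}=T_{ab}-\lambda_bS_{ab}=\frac{\Pi[U_a,U_b]}{\lambda_a+\lambda_b}.$$

By (2), $\operatorname{Cov}(\Delta\zeta)=\eta^2Q+O(\eta\rho^5)$, with $Q=\sum_b\big(\sum_a\xi_aN_{ab}\big)^{\otimes2}$. Since $N_{ab}=-N_{ba}$,
$$\bar Q=\tfrac\eta2\sum_{ab}\lambda_aN_{ab}^{\otimes2}=\eta\Sigma.\tag{9}$$
Applying Lemma 3 to $\eta Q$, which has weight 4, gives $F$. ∎

We use the following form of the diffusion approximation theorem [5, Chapter 7, Theorem 4.1]. Suppose that the martingale problem for a continuous drift and covariance is well posed. Consider adapted step processes with convergent initial values and uniformly vanishing jumps. Suppose that the summed conditional means and covariances of their jumps differ from the integrals of the drift and covariance along the path by errors that tend to zero in probability, uniformly on bounded intervals. Then the processes converge in law to the diffusion.

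**Theorem 2:** Consider a sequence of runs with $\theta^0\to\theta^\star$ and $\eta_0\to0$, each followed until time $\tau$.

(a) If $\sum_t\eta_t^2=\infty$, then on the clock $\sum_{r<t}\eta_r^2$ the runs converge to the solution of $\dot\theta=\mu(\theta)$ on $\Gamma$.

(b) If $\mu=0$ on $\Gamma$ near $\theta^\star$ and $\sum_t\eta_t^3=\infty$, then on the clock $\sum_{r<t}\eta_r^3$ the runs converge in law to a diffusion on $\Gamma$ with smooth drift and covariance $\Sigma$.

More precisely, on bounded clock intervals, $\xi$ tends to zero uniformly in probability up to time $\tau$, and $z$ can be continued after $\tau$ so that it converges in law.

**Proof:** Let $n$ be the number of steps in a bounded clock interval. In (a) we have $e_3\le|\xi_0|^3+O(\sqrt{\eta_0})$, and in (b) we have $e_5\le|\xi_0|^5+O(\sqrt{\eta_0})$. Lemma 2 then gives the claim about $\xi$. It also shows that the remainders $O(\eta\rho^5)$ have negligible sum.

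The changes of learning rate alter $\zeta$ and $F$ by a total of $O(\sum_t|\eta_t-\eta_{t+1}|)=O(\eta_0)$. Hence $z_t$ is uniformly close to the sum of the increments $\Delta\zeta$.

In (a), the conditional means of these increments sum to $\sum\eta_t^2\mu(z_t)+o(1)$. Their covariances sum to $O(\sum\eta_t\rho_t^4)=o(1)$.

In (b), the means sum to $\sum\eta_t^3B(z_t)+o(1)$, and the covariances sum to $\sum\eta_t^3\Sigma(z_t)+\sum\mathbb E\Delta F+o(1)$. Up to $O(\eta_0)$, the second sum is the total change in $F$, which is $O(\sup\rho_t^4)$, minus a martingale of variance $O(\mathbb E\sum\eta_t^2\rho_t^6)$. It is therefore negligible.

By (9), $\Sigma$ has a smooth factorization, with factors $(A^{1/2}N)_{ab}/\sqrt2$. After a smooth cutoff outside the neighborhood, the limiting equations thus have Lipschitz coefficients and are well posed. Continue each process after $\tau$ by Euler steps with bounded noise, and apply the diffusion approximation theorem. ∎

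Part (a) is the counterpart for our rules of the results of [3, 7]. Part (b) identifies what remains once the drift is gone.

## 5 Which networks forget

Consider runs from $\theta^\star$ at a fixed rate $\eta$. A rule *holds* $\theta^\star$ for $n(\eta)$ cases if $\max_{t\le n(\eta)}|\theta^t-\theta^\star|\to0$ in probability as $\eta\to0$. Its *memory* is $\eta^{-\gamma}$ if it holds $\theta^\star$ whenever $n=o(\eta^{-\gamma})$, but not when $n=c\,\eta^{-\gamma}$ with $c>0$.

By Theorem 2, the memory is
$$\eta^{-2}\ \text{ if }\mu(\theta^\star)\ne0,\qquad\qquad \eta^{-3}\ \text{ if }\mu=0\text{ near }\theta^\star\text{ and }\Sigma(\theta^\star)\ne0.\tag{10}$$
The fields $\mu$ and $\Pi[v_y,v_{y'}]$ are analytic on the regular set. So for almost every $\theta^\star$, each of $\mu$ and $\Sigma$ is either nonzero at $\theta^\star$ or zero in a neighborhood of it. We can now answer our question for separated networks.

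**Theorem 3:** In a separated network, $d\ge\nu$, and the following alternatives hold.

(a) If $d=\nu$, then EG($\eta$), applied with each block merged into one variable, preserves $\omega$ exactly. It holds every regular $\theta^\star$ for $\eta^{-\gamma}$ cases, for every $\gamma$.

(b) If $d>\nu$, then for every rule and almost every $\theta^\star$, the memory is either $\eta^{-2}$ or $\eta^{-3}$. The midpoint rule has memory $\eta^{-3}$.

**Proof:** The $\nu$ components of $\omega$ have independent differentials. By Lemma 1, these annihilate the span of the $v_y$, which has codimension $d$. Hence $\nu\le d$.

If $\nu=d$, then $(\omega,\xi)$ is a chart near $\theta^\star$. By (4), the merged EG($\eta$) rule multiplies each block table by a function of its Markov blanket and renormalizes, so it preserves $\omega$. Thus $|\theta^t-\theta^\star|=O(|\xi_t|)$ up to time $\tau$. Lemma 2 with $1+q/2>\gamma$ proves (a).

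If $\Sigma$ vanishes on an open set, then the span of the $v_y$ is closed under brackets there. Frobenius' theorem gives $d$ independent conserved functions, and Theorem 1 gives $d\le\nu$. So $d>\nu$ implies that $\Sigma\ne0$ almost everywhere, and (b) follows from (10). ∎

For example, the network $H\to Y$ falls under (a). Giving $Y$ a second, observed parent moves it to (b), with $d-\nu=|H|-1$. A naive Bayes network with a hidden class and at least two features has $\nu=0$, so it falls under (b) whenever it has a ridge of positive dimension.

We next show that EM($\eta$) and EG($\eta$) fall short of the best memory on many networks, separated or not. Call a hidden variable $H$ a *mediator* if it has exactly one child $Y$, it has a parent $X$ that is not a parent of $Y$, and $X$ and $Y$ are sometimes observed together. In the Alarm network [2], stroke volume is a mediator if it is never recorded while left ventricular failure and cardiac output are sometimes recorded together.

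**Theorem 4:** In any network with a mediator, the conclusion of Theorem 3(b) holds, and every plain rule has memory $\eta^{-2}$ for almost every $\theta^\star$.

**Proof:** Let $O$ be the other parents of $Y$, and let $1,2$ be two values of $H$. Define a vector field $u$ whose only nonzero entries are
$$u_H(2\mid\mathrm{pa})=-u_H(1\mid\mathrm{pa})=\theta_H(1\mid\mathrm{pa}),\qquad u_Y(k\mid1,o)=\theta_Y(k\mid1,o)-\theta_Y(k\mid2,o).$$
The derivative of $\sum_h\theta_H(h\mid\mathrm{pa})\theta_Y(k\mid h,o)$ along $u$ is zero. Hence $\langle v_y,u\rangle=0$ identically, and $u$ is tangent to the ridge at every regular point.

It suffices to show that $\langle[v_y,v_{y'}],u\rangle$ for some $y,y'$, and $\mathbb E_{p_\theta}\langle w_y-\frac12\partial_{v_y}v_y,u\rangle$ for a plain rule, are not identically zero. Both are analytic on all of $\Theta$, so we may test them at any point, regular or not.

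Take every table uniform except that of $H$. Let that table depend on $X$ alone, with $\theta_H(1\mid x)/\theta_H(2\mid x)$ not constant. At this point, $u$ is supported on the table of $H$. Every $v_y$ vanishes on that table, and for a plain rule so does $w_y$. The pair $(X,H)$, the set $O$ and the variable $Y$ are independent. So on the table of $Y$ we have $v_y(k\mid h,o)=\pi_h(y)\,e_y(k,o)$, where
$$\pi_h(y)=\frac{P(h\mid y)}{P(h)},\qquad e_y(k,o)=\frac{P(o\mid y)}{P(o)}\Big(P(k\mid y)-\frac1{|Y|}\Big).$$
Put $K(y,y')=|Y|\sum_{k,o}P(o)\,e_y(k,o)\,e_{y'}(k,o)$. Then $K(y,y)\ge0$, with strict inequality when $y$ observes $Y$.

Now differentiate $\langle v_y,u\rangle=0$ along $v_{y'}$. The derivative of the inner product contributes nothing, because $v_y$ and $u$ are supported on different tables. Therefore
$$\langle\partial_{v_{y'}}v_y,u\rangle=-\langle v_y,\partial_{v_{y'}}u\rangle=-P(H{=}1)\,\pi_1(y)\big(\pi_1(y')-\pi_2(y')\big)K(y,y').\tag{11}$$
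Antisymmetrizing gives
$$\langle[v_y,v_{y'}],u\rangle=P(H{=}1)\big(\pi_1(y')\pi_2(y)-\pi_1(y)\pi_2(y')\big)K(y,y').$$
This is nonzero for two cases that observe $X$ and $Y$, differ only at $X$, and have different ratios $\pi_1/\pi_2$.

For a plain rule, (11) also gives
$$\frac{\mathbb E\langle w_y-\frac12\partial_{v_y}v_y,u\rangle}{P(H{=}1)}=\tfrac12\,\mathbb E\big[\pi_1(\pi_1-\pi_2)K(y,y)\big].$$
Adding the same expression with the values $1$ and $2$ exchanged yields $\frac12\mathbb E[(\pi_1-\pi_2)^2K(y,y)]>0$. So at least one of the two expressions is nonzero, and the theorem follows from (10). ∎

## 6 Decreasing learning rates

Whether the on-line learning rate should be fixed or should decrease was posed as a research problem in [1]. For the purpose of keeping the initial model, Theorems 3(b) and 4 show that it must decrease. We now determine how fast.

**Theorem 5:** Suppose that one of the two conditions in (10) holds, and let $\gamma\in\{2,3\}$ be the corresponding exponent. Start at $\theta^\star$ with $\eta_t=(t+t_0)^{-\alpha}$, where $0<\alpha\le1$.

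(a) If $\alpha>1/\gamma$, then for every $\epsilon>0$ the run converges to a point of $\Gamma$ within $\epsilon$ of $\theta^\star$, with probability tending to one as $t_0\to\infty$.

(b) If $\alpha\le1/\gamma$, there is a neighborhood of $\theta^\star$ in $\Gamma$ such that, for every $t_0$, the run converges to a point of that neighborhood with probability zero.

**Proof:** (a) Use Lemmas 2 and 4 with $n=\infty$. Before time $\tau$, the absolute conditional means of the $\Delta\zeta$ have expected sum $O(\sum\eta_t^\gamma+e_5)$, and their variances have expected sum $O(e_4)$. Both are finite and tend to zero as $t_0\to\infty$. So the stopped process $\zeta$ converges. With probability tending to one, $\zeta$ and $\xi$ stay small and $\tau=\infty$.

On that event, $|\xi_t|$ converges by (8) with $q=4$. Its limit is zero, because $\sum\eta_t|\xi_t|^4<\infty$ while $\sum\eta_t=\infty$. Hence $z_t$ converges as well.

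(b) Take a neighborhood in $\Gamma$ in which the same condition of (10) holds. For rational $\epsilon>0$, let $G_n^\epsilon$ be the event that after time $n$ the run is stopped or moves more than $\epsilon$ from $\theta^n$. Let $\mathcal F_n$ be the history up to time $n$.

A convergent run lies in only finitely many of the $G_n^\epsilon$. Apply Lévy's zero-one law to the events $\bigcup_{n\ge n_0}G_n^\epsilon$. It shows that $\Pr(G_n^\epsilon\mid\mathcal F_n)\to0$ on almost every convergent run, for every rational $\epsilon$.

Now suppose that $\theta^n\to\theta^\infty$, a point of the neighborhood. Since $\sum\eta_t^\gamma=\infty$, the runs restarted at $\theta^n$ with rates $\eta_n,\eta_{n+1},\dots$ satisfy Theorem 2 at $\theta^\infty$. Their limit process is not constant. By the Markov property, $\liminf_n\Pr(G_n^\epsilon\mid\mathcal F_n)>0$ for some rational $\epsilon$. Such runs therefore have probability zero. ∎

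Thus, on a network with a mediator and for almost every $\theta^\star$, EM($\eta$) and EG($\eta$) settle near the initial model exactly when $\alpha>1/2$. The midpoint rule does so exactly when $\alpha>1/3$, and no rule has a lower threshold.

## 7 Conclusion and future work

In this paper, we asked whether on-line learning keeps the part of a Bayesian network that the data cannot determine. For separated networks, the only conserved quantities are the odds ratios of enclosed hidden variables. When these do not fill the ridge, the best possible memory is $\eta^{-3}$ data cases, and the midpoint rule attains it. In the presence of a mediator, EM($\eta$) and EG($\eta$) have memory $\eta^{-2}$, so a second inference per case gains a factor of order $1/\eta$.

These results are local and asymptotic in $\eta$, and we have not tested them experimentally. They assume through (2) that the data come from a network with the given structure. The upper bound on memory concerns analytic rules that store only the current parameters and agree with EM($\eta$) to first order. It does not cover gradient projection, or a learner that keeps a copy of the initial model as a prior.

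The main open problem is to extend Theorem 1 to families with several hidden variables. New conserved quantities do appear there. If two hidden parents share a single observed binary child, for instance, the fields $v_y$ are all parallel and $\Sigma=0$. It would also be interesting to know where on the ridge the drift of EM($\eta$) finally takes the network.
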